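# Top-K Influential Nodes with Unknown Payoffs: A Sampling Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Coordination Game model of Zhang and Zhang, all nodes draw their thresholds independently from one distribution $F$, and the greedy algorithm is a $(1-1/e-\epsilon)$-approximation when $F$ is concave. This guarantee presumes that $F$ is known. We study how much of it survives when the planner sees only $m$ independent samples from $F$. We construct undirected $n$-node networks of maximum degree $O(\log^2 n)$ on which every rule for choosing $k$ seeds, whatever its running time, loses a factor $\tilde\Omega(n/(m+k\sqrt m))$ for some concave $F$. Running the greedy algorithm on a pessimistic estimate of $F$ matches this bound up to polylogarithmic factors. The match holds for all $k$ and $m$ on networks of polylogarithmic degree, and on all networks when $m\le k^2$. Over arbitrary networks, the worst-case number of samples needed to keep the $1-1/e-\epsilon$ guarantee, for fixed $\epsilon$, is $\tilde\Theta(\min\{n,(n/k)^2\})$.

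## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade [6]. Zhang and Zhang [11] derive the cascade from a game. Each individual compares the payoffs of coordinating with its neighbors on an old and a new product, and random payoffs give it a random adoption threshold. In their Coordination Game (CG) model, the influence spread is submodular when the distribution function $F$ of the thresholds is concave. The greedy algorithm then achieves the ratio $1-1/e-\epsilon$.

The two algorithms of [11] simulate cascades, so they need $F$. The baselines they are compared with (`Degree`, `PageRank` and `Random`) need only the graph. A company launching a product is somewhere in between. It may know the network, but it must learn how people value the product from a market survey. Since the whole population shares a single one-dimensional concave $F$, one might hope that a small survey suffices, or that a better centrality measure makes the survey unnecessary.

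In this paper, we show that both hopes fail in the worst case, and we quantify the value of a survey of $m$ people. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$. Our main result is an unconditional lower bound of
$$\tilde\Omega\Big(\frac{n}{m+k\sqrt m}\Big)$$
on the approximation factor of any rule. It holds on undirected networks of maximum degree $O(\log^2n)$. In particular, every rule that looks only at the graph, even a randomized one, loses a factor $\tilde\Omega(n/k)$ in the worst case, while an arbitrary set of $k$ nodes loses at most $n/k$.

We then show that a pessimistic version of the greedy algorithm attains the bound, up to polylogarithmic factors, whenever the degrees are polylogarithmic or $m\le k^2$. On all networks, it recovers the ratio $1-1/e-\epsilon$ from $\tilde O(\min\{n,(n/k)^2\})$ samples, and by the lower bound nearly as many are needed for any constant ratio. For dense networks with $k^2<m<n$ we do not determine the optimal factor, but we give an example showing that high-probability guarantees behave differently there.

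**Related Work.** Chen et al. [1] and He and Kempe [4] study influence maximization under uncertain parameters. In [1], every edge of an Independent Cascade network has its own confidence interval. That paper runs the greedy algorithm on the lower endpoints, proves that $\tilde O(|E|^2n^2/k^2)$ samples per edge suffice, and shows that randomized seed sets can lose a factor $\Omega(\sqrt n/\log n)$. Our adversary has less freedom, since it chooses one concave function for the entire network.

Sadeh et al. [8] show that $\tilde O(kT)$ simulations suffice for cascades of $T$ steps; see also Spaeh et al. [10]. In the CG model a simulation consists of $n$ thresholds, so this amounts to $\tilde O(nkT)$ samples. Our trade-off concerns surveys smaller than a single simulation. Other work learns the model from observed cascades [5, 12].

We borrow three ideas. Submodularity comes from Mossel and Roch [7]. Shading an empirical distribution and analyzing it by a change of measure follows the auction work of Guo et al. [3]. Gadgets that simulate directed edges in undirected networks appear in Schoenebeck and Tao [9].

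## 2 Model

Let $G=(V,E)$ be a simple graph with $n$ nodes. Node $u$ earns $p_{uA}$ for each neighbor with which it coordinates on $A$, and $p_{uB}$ for each neighbor with which it coordinates on $B$. Initially the seeds in $S$ play $B$ and all other nodes play $A$. A node switches to $B$, or becomes *active*, once the active fraction of its neighbors reaches
$$\delta_u=\frac{p_{uA}}{p_{uA}+p_{uB}}.$$
Seeds stay active, and an isolated node is active only if seeded. Let $B(S)$ be the final active set.

The $\delta_u$ are independent with a common distribution function $F$. Let $\mathcal C$ be the class of continuous, concave, nondecreasing functions on $[0,1]$ with $F(0)=0$ and $F(1)=1$. For $1\le k\le n$, write
$$\sigma_F(S)=\mathbb E|B(S)|,\qquad \mathrm{OPT}_F=\max_{|S|\le k}\sigma_F(S).$$

**Seeding from a Survey.** A *rule* receives $G$, $k$, and $m$ independent samples from an unknown $F\in\mathcal C$. The samples are independent of the thresholds in the network. The rule outputs a set $S$ of at most $k$ nodes, and it may use randomness and unlimited computation. Its *loss* on $G$ is the least $\rho$ such that
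$$\mathbb E[\sigma_F(S)]\ge \mathrm{OPT}_F/\rho\qquad\text{for all }F\in\mathcal C .$$
Every $F\in\mathcal C$ arises from the payoffs $p_{uA}=1$ and $p_{uB}=1/\delta_u-1$. Our lower bounds therefore also apply to surveys that report payoffs.

**Hardness.** Our main result is the following.

**Theorem 2.1.** *There is a constant $c>0$ such that, for all $n\ge2$, $1\le k\le n$ and $m\ge1$, there is an undirected graph with $n$ nodes and maximum degree $O(\log^2n)$ on which every rule has loss at least*
$$\frac{c\,n}{(m+k\sqrt m)\log^{15}n}.$$

The case $m=1$ covers rules that ignore the survey. The theorem also holds if $F$ must be strictly increasing, as in [11]. Indeed, the proof uses finitely many distributions, and each can be replaced by $(1-\zeta)F(x)+\zeta x$ with $\zeta$ arbitrarily small.

The proof is in Appendix A. We hide $r$ bits in $F$, each as a dent of depth about $1/\sqrt m$, which the survey cannot detect. The network detects a bit with a *lane* of about $\sqrt m$ layers. A cascade keeps its density along the lane if the bit has the right value, and dies out otherwise. The lanes merge along a binary tree and double in width at every merge.

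Seeds at the correct leaf thus grow by a factor $2^r$. For a planner who does not know the bits, each doubling is offset by a fair coin, wherever the seeds are placed. A leaf lane needs width about $k+\sqrt m$, so there is room for about $n/(m+k\sqrt m)$ leaves.

## 3 Algorithms

The results of this section also hold for directed graphs, where a node responds to its in-neighbors. Let $\Delta\ge1$ bound all degrees (both in-degrees and out-degrees). We assume that $n$ exceeds an absolute constant and that $1\le m\le n^2$.

**Submodularity.** A *response* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$. Give the nodes independent uniform values $\theta_u\in(0,1]$, and activate $u$ when the active fraction $x$ of its neighbors satisfies $g(x)\ge\theta_u$. This defines $\sigma_g$ and $\mathrm{OPT}_g$, and it agrees with Section 2 when $g\in\mathcal C$. Clearly $g\le g'$ implies $\sigma_g\le\sigma_{g'}$.

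We use two known results.

- Suppose each node $u$ activates when $f_u(\text{active set})\ge\theta_u$, where $f_u:2^V\to[0,1]$ is monotone and submodular with $f_u(\emptyset)=0$. Then the expected spread is monotone and submodular [7]. This covers concave responses, even if they differ between nodes.
- For such a spread, `Greedy` with polynomially many simulations returns a $(1-1/e-\epsilon)$-approximation with probability at least $1-n^{-2}$ [6].

**A Pessimistic Estimate.** Let $F_m$ be the empirical distribution function of the survey, and put
$$\omega(u)=\arcsin\sqrt u,\qquad \gamma=8\sqrt{(\ln n)/m}.$$

> **Algorithm 1:** `SurveyGreedy`$(G,k,F_m,\epsilon)$
> 1. Set $F^-(x)=\sin^2\big(\max\{0,\ \omega(F_m(x))-\gamma/2\}\big)$ for $x<1$, and $F^-(1)=1$.
> 2. Let $\hat F$ be the least concave majorant of $F^-$.
> 3. Output the result of `Greedy`$(k,\sigma_{\hat F})$, run with accuracy $\epsilon/2$.

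The function $\hat F$ is the upper hull of at most $m+2$ points and belongs to $\mathcal C$. The algorithm runs in polynomial time.

**Lemma 3.1.** *With probability at least $1-n^{-3}$, we have $|\omega(F_m(x))-\omega(F(x))|\le\gamma/2$ for all $x$. On this event,*
$$F-\gamma\le\hat F\le F\qquad\text{and}\qquad \hat F\ge F-2\gamma\sqrt{F(1-F)}-\gamma^2 .$$

**Stability of the Optimum.** It remains to compare $\mathrm{OPT}_{\hat F}$ with $\mathrm{OPT}_F$. We do this in two ways. First, raising every response by $\beta$ is worth no more than about $\beta n$ extra seeds.

**Lemma 3.2.** *Let $f$ be a concave response, and let $g$ be any response with $g\le f+\beta$. For $0<\epsilon\le1$,*
$$\mathrm{OPT}_g\le(1+\epsilon)\Big(1+\frac{2\beta n}{\epsilon k}\Big)\mathrm{OPT}_f .$$

Second, a cascade that has examined far fewer than $m$ thresholds is barely affected by the estimation error.

**Lemma 3.3.** *Let $0<\epsilon\le1$, and suppose $\tau=(12\gamma\epsilon^{-1}\ln n)^2\le1/2$. For each $F\in\mathcal C$ there is a response $g\le F$ with the following properties.*

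1. *At every point where $F\ge\tau$, we have $g\le F-2\gamma\sqrt{F(1-F)}-\gamma^2$.*
2. *If $S\neq\emptyset$ and the integer $1\le s\le n$ satisfies $\tau\min\{n,\Delta s\}\le1$, then $\mathbb E_F\min\{|B(S)|,s\}\le e^{2\epsilon}\sigma_g(S)$.*

The three lemmas are proved in Appendices B–D. Together they give the following guarantee.

**Theorem 3.4.** *There is a constant $C$ such that, for $0<\epsilon\le1/2$, every graph and every $F\in\mathcal C$, the output $S$ of `SurveyGreedy` satisfies all of the following with probability at least $1-1/n$.*

1. *$\mathrm{OPT}_F/\sigma_F(S)\le C\big(1+n\sqrt{\log n}/(k\sqrt m)\big)$.*
2. *$\mathrm{OPT}_F/\sigma_F(S)\le C\big(1+\Delta n\log^3n/m\big)$.*
3. *If $m\ge C\epsilon^{-4}\min\{n\log^3n,\ (n/k)^2\log n\}$, then $\sigma_F(S)\ge(1-1/e-\epsilon)\mathrm{OPT}_F$.*

*Proof.* Assume that the event of Lemma 3.1 holds and that `Greedy` succeeds. Then
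$$\sigma_F(S)\ge\sigma_{\hat F}(S)\ge(1-1/e-\epsilon/2)\,\mathrm{OPT}_{\hat F}.$$

(1) Apply Lemma 3.2 with $f=\hat F$, $g=F$, $\beta=\gamma$ and accuracy parameter $1$.

(2) Take $\tau$ from Lemma 3.3 with accuracy parameter $1$, so that $\tau=O(\log^3n/m)$. If $\Delta\tau>1/2$, the claim follows from $\mathrm{OPT}_F\le n$ and $\mathrm{OPT}_{\hat F}\ge1$.

Otherwise let $s=\min\{n,\lfloor1/(\Delta\tau)\rfloor\}$. Every positive active fraction $x$ satisfies $F(x)\ge x\ge1/\Delta\ge\tau$, so $g(x)\le\hat F(x)$. For a set $S^*$ that is optimal under $F$,
$$\frac sn\,\mathrm{OPT}_F\le\mathbb E_F\min\{|B(S^*)|,s\}\le e^2\,\mathrm{OPT}_{\hat F}.$$
Finally, $n/s\le\max\{1,2n\Delta\tau\}$.

(3) Use the lemmas with accuracy parameter $\epsilon'=\epsilon/10$. For large $C$, the hypothesis gives $\gamma n/k\le\epsilon'^2$ or $n\tau\le\epsilon'^2$. In the first case, Lemma 3.2 gives $\mathrm{OPT}_F\le e^{3\epsilon'}\mathrm{OPT}_{\hat F}$.

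In the second case, Lemma 3.3 with $s=n$ gives $\mathrm{OPT}_F\le e^{2\epsilon'}\mathrm{OPT}_g$. We have $g\le\hat F$ where $F\ge\tau$, and $g\le\tau$ elsewhere. So Lemma 3.2 with $\beta=\tau$ gives $\mathrm{OPT}_g\le e^{3\epsilon'}\mathrm{OPT}_{\hat F}$. In both cases $\mathrm{OPT}_{\hat F}\ge(1-\epsilon/2)\mathrm{OPT}_F$. ∎

We now combine Theorems 2.1 and 3.4, discarding any samples beyond the first $n^2$.

**Corollary 3.5.**

1. *Over undirected networks of maximum degree at most $\Delta$, where $\Delta$ is polylogarithmic and at least a sufficiently large constant times $\log^2 n$, the optimal worst-case loss is $\tilde\Theta\big(1+n/(m+k\sqrt m)\big)$ for all $k$ and $m\ge1$.*
2. *The same formula holds over all networks when $1\le m\le k^2$.*
3. *Over all networks, and for any constant $\rho>e/(e-1)$, the number of samples needed to guarantee loss $\rho$ is $\min\{n,(n/k)^2\}$ up to polylogarithmic factors.*

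## 4 Example

The dependence on $\Delta$ in Theorem 3.4(2) cannot be removed. On dense networks, the best high-probability guarantee falls from polynomial to constant while $m$ grows by only a polylogarithmic factor. Like the examples in [1], ours exploits a phase transition.

**Theorem 4.1.** *Let $k=1$, let $n$ be large, and let $m\le cn/\log^2n$ for a small constant $c>0$. There is an undirected $n$-node graph on which every rule, for some $F\in\mathcal C$, has $\mathrm{OPT}_F/\sigma_F(S)=\Omega(n^{1/4})$ with probability at least $1/3$.*

*Proof.* Take a star with $\lceil n^{3/4}\rceil$ nodes and a disjoint clique on the remaining $M+1$ nodes. Put $\gamma=8\sqrt{(\ln n)/M}$ and $F_0(x)=x$. Let
$$F_1(x)=\sin^2\big(\min\{\pi/2,\ \omega(x)+\gamma\}\big)\qquad(x\ge1/M),$$
and let $F_1$ be linear on $[0,1/M]$ with $F_1(0)=0$. On $[1/M,\cos^2\gamma]$ we have
$$F_1(x)=x\cos2\gamma+\sin^2\gamma+\sqrt{x(1-x)}\,\sin2\gamma .$$
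This expression is concave, positive at $0$, and maximal at $\cos^2\gamma$. Hence $F_1\in\mathcal C$.

Under either distribution, the center of the star activates the whole star. The distribution $F_0$ gives the Linear Threshold model. There the spread of a node is the sum, over all simple paths from it, of the product of the edge weights [2]. For a clique node this is
$$\sum_{j=0}^M \frac{M(M-1)\cdots(M-j+1)}{M^j}=O(\sqrt n).$$

Under $F_1$, seed one clique node and apply Lemma 3.1 to the other $M$ thresholds. With probability at least $1-n^{-3}$, for every $1\le j\le M$ at least $j$ of them are at most $j/M$. (This is automatic when $F_1(j/M)=1$.) The whole clique then becomes active. So seeding the clique under $F_0$, or failing to seed it under $F_1$, loses a factor $\Omega(n^{1/4})$.

The quantity $|F_1'-1|$ is $O(\log n)$ on $[0,1/M]$, is $O(\gamma/\sqrt{x(1-x)})$ on $[1/M,\cos^2\gamma]$, and equals $1$ on the remaining interval, whose length is at most $\gamma^2$. Therefore
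$$\mathrm{KL}(F_1\|F_0)\le\int_0^1(F_1'-1)^2=O(\log^2n/n).$$
By Pinsker's inequality, the two laws of the survey have total variation distance at most $1/3$. The two error probabilities thus sum to at least $2/3$. ∎

## 5 Conclusions

We have studied how far the greedy guarantee for the CG model extends when the concave threshold distribution must be learned. On networks of polylogarithmic degree, the worst-case price of a survey of size $m$ is $\tilde\Theta(1+n/(m+k\sqrt m))$. On arbitrary networks, $\tilde\Theta(\min\{n,(n/k)^2\})$ samples are necessary and sufficient to keep the guarantee. We have not optimized the logarithmic factors, and the optimal loss on dense networks with $k^2<m<n$ remains open.

## A Proof of Theorem 2.1

Set
$$\lambda=\lceil\log_2n\rceil,\qquad d=64\lambda,\qquad \eta=\frac1{8d^2\sqrt m},$$
$$L=\lceil\lambda/\eta\rceil,\qquad b=\lceil128\lambda L/k\rceil,\qquad W=16kb .$$
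Then $W\ge2048\lambda L$ and $WL=O(\lambda^7(m+k\sqrt m))$.

For $1\le r\le\lambda$, the graph constructed below has at most $C_1\lambda^42^rWL$ nodes, where $C_1\ge1$ is an absolute constant. Choose the largest integer $r$ for which this quantity is at most $n$, and pad the graph with isolated nodes. If $r<1$, the claimed bound is at most $1$ for small $c$, and there is nothing to prove.

### The distributions

For $0\le i\le d/2$, let
$$x_i=\frac18+\frac i{4d}+\frac{i^2}{3d^2},\qquad a_i=\frac12+\frac id .$$
Thus $(x_0,a_0)=(1/8,1/2)$ and $(x_{d/2},a_{d/2})=(1/3,1)$. With $D=24d^2$, every $Dx_i$ is an integer.

Let $F_*$ be the piecewise linear function through $(0,0)$, the points $(x_i,a_i)$, and $(1,1)$. For $z\in\{0,1\}^r$, call the indices $2\ell-z_\ell$ $(1\le\ell\le r)$ *bad*. All of them lie strictly between $0$ and $d/2$. Define $F_z$ like $F_*$, but with value $(1-\eta)a_i$ at $x_i$ for each bad $i$.

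**Lemma A.1.** *Each $F_z$ belongs to $\mathcal C$. It satisfies $F_z(x)\le4x$, with equality on $[0,1/8]$, and $F_z(1/3)=1$. Moreover, if $Y\in[0,n]$ is a function of the survey and of independent randomness, then*
$$\mathbb E_{F_z}Y\le e\,\mathbb E_{F_*}Y+1 .$$

*Proof.* The slope of $F_*$ on $[x_{i-1},x_i]$ is $12d/(3d+8i-4)\in(1,4)$. Consecutive slopes of this form decrease by at least $96d/(7d)^2>1/d$. Each of these intervals has length at least $1/(4d)$, so passing to $F_z$ changes its slope by at most
$$\kappa=4d\eta=\frac1{2d\sqrt m}.$$
The slope on $[x_0,x_1]$ does not increase. Hence $F_z$ is concave and nondecreasing, and the first claims follow.

The likelihood ratio of one sample is $1+\xi$, where $|\xi|\le\kappa$ and $\mathbb E_{F_*}\xi=0$. Let $\Lambda$ be the likelihood ratio of the whole survey. By $1+\xi\le e^\xi$ and Hoeffding's lemma,
$$\Pr\nolimits_{F_z}[\Lambda>e]\le e^{-d}\,\mathbb E_{F_*}\Lambda^{d+1}\le\exp\big(-d+m(d+1)^2\kappa^2/2\big)\le1/n .$$
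Now split $\mathbb E_{F_z}Y$ according to whether $\Lambda\le e$. ∎

### Simulating directed circuits

A *circuit* is an acyclic directed multigraph with two kinds of gates. An arc is active when its tail is active.

- A *relay* activates when any incoming arc is active.
- A *threshold gate* has an integer *capacity*, at least its number of incident arcs, and an independent threshold $\delta\sim F_z$. It activates when its number of active incoming arcs reaches $\delta$ times its capacity.

We turn a circuit into a simple undirected graph as follows.

- A relay becomes a path with one node for each incident arc.
- A threshold gate becomes one node, with private leaves added so that its degree equals its capacity. The leaves count as part of the gate.
- An arc becomes a *wire* with nodes $p_0$ and $q_j,v_j,p_j$ for $1\le j\le4\lambda$. Join $p_{j-1}$ to $q_j$. Join the *valve* $v_j$ to $p_{j-1}$, $q_j$, $p_j$ and three private leaves. Attach $p_0$ to the tail gate and $p_{4\lambda}$ to the head gate.

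Valves have degree $6$. All other nodes, except the centers of threshold gates, have degree at most $3$. Thresholds lie in $(0,1/3]$ almost surely. So one active neighbor activates a node of degree at most $3$, and two activate a valve.

Wires therefore always conduct forward. If we seed one node in each of some relays, every gate that these relays activate in the circuit becomes active in the graph. The next lemma is an approximate converse.

**Lemma A.2.** *Given a seed set $S$ in the graph, let $\hat S$ consist of the gates containing a seed and both ends of every wire containing a seed. Let $T$ be the final set of active gates when $\hat S$ is seeded in the circuit, using the same gate thresholds. With probability at least $1-1/n$, every non-isolated node of $B(S)$ lies in a gate of $T$ or in a wire incident to $T$.*

*Proof.* Call a valve *closed* if its threshold exceeds $1/6$. Since $F_z(1/6)\le2/3$, a given wire has no closed valve with probability at most $(2/3)^{4\lambda}\le n^{-2}$. So with probability at least $1-1/n$ we can choose a closed valve in every wire.

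Let $X$ consist of the gates of $T$, all wires with tail in $T$, and, in each other wire with head in $T$, the part beyond the chosen valve. Then $X$ contains all non-isolated seeds.

A node outside $X$ with a neighbor in $X$ is of one of two kinds. It may be a chosen valve, which has just one neighbor in $X$. Or it may be a threshold gate outside $T$, whose neighbors in $X$ correspond exactly to its active incoming arcs in the circuit. Neither kind meets its threshold, so the cascade never leaves $X$. ∎

### The network

A *unit of index $i$*, for $1\le i\le2r$, is a chain of four gates:

1. a threshold gate of capacity $4da_i=2d+4i$, which receives the unit's incoming arcs (at most $2d$);
2. a relay, fed by one arc from the first gate;
3. a threshold gate of capacity $D$, fed by $Dx_i$ parallel arcs from the relay;
4. an output relay, fed by one arc from the third gate.

The unit *fires* if its output relay is active. Given $j$ active incoming arcs, it fires with probability
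$$\varphi(j)=F_z\Big(\frac j{4da_i}\Big)F_z(x_i).$$
By Lemma A.1,
$$\varphi(j)\le c_i\,\frac jd,\quad\text{with equality for }j\le d/4, \tag{1}$$
where $c_i=1-\eta$ if $i$ is bad and $c_i=1$ otherwise.

For each $1\le\ell\le r$ and each bit string $(y_\ell,\dots,y_r)$, create a *lane of level $\ell$*. It has $L$ layers, each with $2^{\ell-1}W$ units of index $2\ell-1+y_\ell$. This index is bad exactly when $y_\ell\ne z_\ell$. For $\ell<r$, the *successor* of the lane is the lane $(y_{\ell+1},\dots,y_r)$.

Each lane of level $1$ also has a start layer of $W$ *slots*. These are divided among $16k$ relays called *sources*, with $b$ slots per source. An arc leaving a slot is an arc leaving its source, and a slot fires when its source is active.

A layer $P$ *precedes* a layer $P'$ in three cases: they are consecutive in a lane; $P$ is a start layer and $P'$ is the first layer of its lane; or $P$ is the last layer of a lane and $P'$ is the first layer of its successor. We have $|P'|=|P|$ in the first two cases and $|P'|=2|P|$ in the third.

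For each such pair, choose $d$ maps $P'\to P$, each with all fibers of equal size. For every map and every $u\in P'$, add an arc from the image of $u$ to $u$. We call the choice of all these maps the *wiring*.

There are $r2^rWL$ units and $2^rW$ slots. Each accounts for $O(\lambda^3)$ nodes of the graph, including all incident wires. This gives the size bound stated above. The maximum degree is $D=O(\log^2n)$.

### The two estimates

From now on, $z$ is uniform on $\{0,1\}^r$.

**Lemma A.3.** *For some wiring, $\mathbb E_z\mathrm{OPT}_{F_z}\ge2^rWL/128$.*

*Proof.* Choose all maps independently and uniformly. Fix $z$, and seed $k$ sources of the lane $(z_1,\dots,z_r)$. In the circuit, only the lanes $(z_\ell,\dots,z_r)$ can contain active gates, and none of them has a bad index. Let $X_0=1/16$, and let $X_1,\dots,X_{rL}$ be the firing fractions of their successive layers. We reveal the maps and thresholds layer by layer.

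Condition on the past, and suppose $X_h=x\le1/8$. A unit in the next layer has $J\sim\mathrm{Bin}(d,x)$ active incoming arcs. Hoeffding's inequality gives $\Pr[J>d/4]\le e^{-d/32}\le n^{-2}$. By (1), the conditional mean of $X_{h+1}$ lies in $[x-n^{-2},x]$.

Next consider two distinct units of that layer, with counts $J$ and $J'$. Under a single map, their images are drawn without replacement from an urn holding one or two copies of each member of the previous layer. So the indicators that the two images fire are nonpositively correlated.

The $d$ maps are independent. Replace the $d$ pairs of indicators, one at a time, by independent pairs with the same marginals. Each replacement changes $\mathbb E[\varphi(J)\varphi(J')]$ by minus the covariance of the pair, times an expected product of increments of $\varphi$. Since $\varphi$ is nondecreasing, this change is nonnegative. Hence
$$\mathbb E[\varphi(J)\varphi(J')]\le\mathbb E\varphi(J)\,\mathbb E\varphi(J'),$$
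and the conditional variance of $X_{h+1}$ is at most $1/(4W)$.

Stop the process when $|X_h-1/16|>1/32$. The total drift of the stopped process is at most $rL/n^2\le1/64$ in absolute value. Its martingale part has variance at most $rL/(4W)$. By the Doob–Kolmogorov inequality, that part ever reaches $1/64$ in absolute value with probability at most $1024\,rL/W\le1/2$.

So with probability at least $1/2$, every $X_h$ is at least $1/32$, and at least $2^{r-1}WL/32$ units of the last lane fire. Average over $z$, and fix a wiring that achieves at least the mean. ∎

**Lemma A.4.** *For every wiring and every fixed set $S$ of at most $k$ nodes, $\mathbb E_z\,\sigma_{F_z}(S)=O(\lambda^4WL)$.*

*Proof.* The set $\hat S$ of Lemma A.2 has at most $2k$ gates. Enlarge it by seeding every gate of each unit that it meets. Call the seeded units and the slots of seeded sources *origins*. There are at most $2kb=W/8$ origins.

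Fix $z$, and let $p(u)$ be the probability that the unit or slot $u$ fires in the circuit. The circuit is acyclic, so (1) gives, for an unseeded unit $u$ of index $i$,
$$p(u)\le\frac{c_i}d\sum_{\text{arcs }v\to u}p(v).$$
Give each arc entering a unit of index $i$ the weight $c_i/d$, and give a path the product of its arc weights. Then $\sum_up(u)$ is at most the total weight of all paths that start at origins.

The paths from one origin follow a single sequence of at most $rL+1$ layers. A step within a lane, or out of a start layer, multiplies their total weight by $c_i$. A step into a successor lane multiplies it by $2c_i$.

Consider a layer that is reached after $s$ steps into successors. If $s=0$, the total weight at that layer is at most $1$. Otherwise the paths have crossed at least $s-1$ complete lanes, all of different levels. Over the choice of $z$, these lanes have bad indices independently with probability $1/2$. A bad lane contributes a factor $(1-\eta)^L\le1/n$. So the mean total weight at that layer is at most
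$$2^s\Big(\frac{1+1/n}2\Big)^{s-1}\le4 .$$
Summing over layers and origins,
$$\mathbb E_z\sum_up(u)\le\frac W8\cdot4(rL+1)\le rWL .$$

Since $F_z(x_i)\ge1/4$, a unit $u$ contains an active gate with probability at most $4p(u)$. Each unit or slot accounts for $O(\lambda^3)$ nodes, including its incident wires. Isolated seeds contribute at most $k\le W$, and the exceptional event of Lemma A.2 contributes at most $1$. The claim follows. ∎

### Completing the proof

Fix the wiring of Lemma A.3, and let $S$ be the output of a rule with loss $\rho$. If the survey is drawn from $F_*$, then $S$ is independent of $z$. Apply Lemma A.1 to $Y=\sigma_{F_z}(S)$, average over $z$, and use Lemma A.4:
$$\frac{2^rWL}{128\rho}\le\mathbb E_z\,\mathbb E_{F_z}\big[\sigma_{F_z}(S)\big]\le e\,\mathbb E_{F_*}\mathbb E_z\big[\sigma_{F_z}(S)\big]+1=O(\lambda^4WL).$$
Hence $\rho=\Omega(2^r/\lambda^4)$. By the choice of $r$, we have $2^r=\Omega(n/(\lambda^4WL))$. Therefore
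$$\rho=\Omega\Big(\frac{n}{\lambda^{15}(m+k\sqrt m)}\Big).\qquad∎$$

## B Proof of Lemma 3.1

Applying $F$ to the samples gives independent uniform variables. Let $U_m$ be their empirical distribution function. Almost surely $F_m=U_m\circ F$.

For Bernoulli distributions with means $u$ and $v$, Jensen's inequality gives
$$\mathrm{KL}(v\|u)\ge-2\ln\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big)=-2\ln\cos\big(\omega(u)-\omega(v)\big)\ge\big(\omega(u)-\omega(v)\big)^2 .$$
So for each fixed $u$, the Chernoff bound gives
$$\Pr\big[|\omega(U_m(u))-\omega(u)|>\gamma/4\big]\le2e^{-m\gamma^2/16}=2n^{-4}.$$

Take a grid in $[0,1]$ that contains both endpoints and whose consecutive $\omega$-values differ by at most $\gamma/4$. It needs at most $2\pi/\gamma+2\le n/2$ points. A union bound and monotonicity prove the first claim.

On this event $F^-\le F$, and the concavity of $F$ gives $\hat F\le F$. Also
$$\hat F\ge\sin^2\big(\max\{0,\ \omega(F)-\gamma\}\big).$$
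Since $\sin^2$ is $1$-Lipschitz, $\hat F\ge F-\gamma$. Where $\omega(F)\ge\gamma$, the last inequality of the lemma is Taylor's bound, using $|(\sin^2)''|\le2$. Elsewhere it follows from $F\le\gamma^2$. ∎

## C Proof of Lemma 3.2

We use a standard fact. Let $h$ be nonnegative, monotone and submodular, and let a random subset $X'\subseteq X$ contain each element with probability at least $\pi$. Then
$$\mathbb E\,h(X')\ge\pi\,h(X). \tag{2}$$
To see this, order $X$. The marginal value of an element over its predecessors in $X'$ is at least its marginal value over its predecessors in $X$. Summing and taking expectations gives (2).

We may replace $g$ by $\min\{1,f+\beta\}$ on $(0,1]$, so assume that $g$ is concave. Put
$$\pi=\frac1{1+\epsilon},\qquad p=\frac{\beta}{1-\pi}\le\frac{2\beta}\epsilon.$$
If $p>1$, the lemma follows from $\mathrm{OPT}_f\ge k$ and $\mathrm{OPT}_g\le n$. Otherwise, let $R$ contain each node independently with probability $p$, and let $R'$ contain each node of $R$ independently with probability $\pi$. Let $S$ be optimal for $g$.

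Given $R$, let $h_R$ be the spread function when the nodes of $R$ have response $0$ and all other nodes have response $g$. It is monotone and submodular by [7], and $h_R(S\cup R)=\sigma_g(S\cup R)\ge\mathrm{OPT}_g$. By (2),
$$\mathbb E\,h_R(S\cup R')\ge\pi\,\mathrm{OPT}_g .$$

Now regard the choice of $R$ and $R'$ as part of the random thresholds, with threshold $0$ for a seeded node and $\infty$ for a node that never activates. In the process above, the nodes outside $S$ have independent thresholds with distribution function $\pi p+(1-p)g$. In the process with response $f$ and seed set $S\cup R$, they have independent thresholds with distribution function $p+(1-p)f$.

The second function is pointwise at least the first, because $(1-\pi)p=\beta$. A monotone coupling therefore gives
$$\mathbb E\,\sigma_f(S\cup R)\ge\pi\,\mathrm{OPT}_g .$$

Finally, applying (2) to a uniformly random $k$-subset shows that $\sigma_f(X)\le\max\{1,|X|/k\}\,\mathrm{OPT}_f$ for every $X$. Hence $\mathbb E\,\sigma_f(S\cup R)\le(1+pn/k)\,\mathrm{OPT}_f$, and the lemma follows. ∎

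## D Proof of Lemma 3.3

Put $\alpha=\epsilon^{-1}\ln n\ge1$, so that $\sqrt\tau=12\alpha\gamma$. Define
$$w(u)=\begin{cases}u/\sqrt\tau,&0\le u\le\tau,\\ \sqrt{\min\{u,1-u\}},&\tau\le u\le1-\tau,\\ \sqrt\tau,&1-\tau\le u\le1,\end{cases}$$
and let $\psi(u)=u-3\gamma w(u)$ and $g=\psi\circ F$.

The function $y=3\gamma w'$ satisfies $|y|\le1/(4\alpha)$. So $\psi$ is increasing, and $g\le F$ is a response. For $u\ge\tau$ we have $w(u)\ge\sqrt{u(1-u)}$ and $w(u)\ge\gamma$. This proves part 1.

For part 2, let $P$ be the uniform law on $[0,1]$. Let $Q$ have density $\psi'=1-y$ on $[0,1]$ and its remaining mass at $\infty$. Running the response $F$ with the values $\theta_u$ drawn from $Q$ is the same as running the response $g$.

Explore the cascade by processing one active node at a time and revealing the values $\theta_u$ of the nodes it can influence. Stop when at least $s$ nodes are active or all active nodes have been processed. This reveals at most $q=\min\{n,\Delta s\}$ values, and we pad with dummy values to exactly $q$. Thus $Y=\min\{|B(S)|,s\}\in[1,n]$ is a fixed function of $q$ independent values, whether these are drawn from $P$ or from $Q$.

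Let $\Lambda$ be the likelihood ratio of $P^q$ to $Q^q$. By Hölder's inequality,
$$\mathbb E_PY=\mathbb E_Q[Y\Lambda]\le\big(\mathbb E_QY^{1+1/\alpha}\big)^{\frac\alpha{\alpha+1}}\Big(\int_0^1(1-y)^{-\alpha}\,du\Big)^{\frac q{\alpha+1}}. \tag{3}$$
Since $1\le Y\le n$, the first factor is at most $n^{1/\alpha}\,\mathbb E_QY\le e^\epsilon\sigma_g(S)$.

For the second factor, Taylor's theorem gives $(1-y)^{-\alpha}\le1+\alpha y+3\alpha^2y^2$ when $|y|\le1/(4\alpha)$. Using $\tau\ge n^{-2}$,
$$\int_0^1y=3\gamma\sqrt\tau=36\alpha\gamma^2,\qquad\int_0^1y^2=9\gamma^2\Big(1+\frac12\ln\frac1{2\tau}\Big)\le9\gamma^2(1+\ln n).$$
So the integral in (3) is at most $1+90\alpha^2\gamma^2\ln n\le e^{\tau\ln n}$. As $q\tau\le1$, the second factor is at most $e^{(\ln n)/\alpha}=e^\epsilon$. This proves part 2. ∎
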